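# Sharp Asymptotics and Finite-Width Calibration of Bayesian Uncertainty in Random Features Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Baek, Berchuck and Mukherjee found the limit of the posterior predictive variance in random features regression for a fixed ridge $\lambda>0$. They compared it with the risk when the width or the sample size dominates the dimension. We strengthen both results. With $n$ samples and $N$ features in dimension $d$, their formula holds along a bounded sequence $\lambda_d\ge0$ if and only if $|N-n|+d\sqrt{\lambda_d}\to\infty$, and it then holds uniformly in the ridge. We also settle the comparison for all finite ratios $N/d$ and $n/d$. At the risk-optimal ridge, the posterior is overconfident below a critical signal-to-noise ratio and conservative above it. Tuning by marginal likelihood restores exact agreement, at every noise level in underparameterized models and below a second threshold in overparameterized ones.

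## 1 Introduction

The random features (RF) model of Rahimi and Recht (2007) is one of the few nonlinear learning problems whose test error is known exactly in high dimensions. Mei and Montanari (2022) computed this error when $n$, $N$ and $d$ grow proportionally. Their formula exhibits double descent, and shows that the best ridge can be zero.

The ridge predictor is also a posterior mean, so it comes with an error bar, the posterior predictive variance (PPV). Baek, Berchuck and Mukherjee (2023), henceforth BBM, asked whether this error bar matches the true error. Their main theorem gives the limit of the expected PPV at a fixed $\lambda>0$. They compare it with the risk after sending $N/d$ or $n/d$ to infinity.

Two questions remain. BBM reach vague priors only by letting $\lambda\to0$ after $d\to\infty$, and they caution that this may say nothing about a finite model with $N=n$. Also, at finite $N/d$ and $n/d$ their comparison is only numerical. We answer both questions in their setting:

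1. We give a necessary and sufficient condition for the PPV formula to hold when the ridge depends on $d$. It allows $\lambda=0$ and involves no logarithmic loss.
2. At all finite aspect ratios, we determine the sign of the gap between risk and PPV at the optimal ridge. BBM find agreement on an interval of signal-to-noise ratios (SNRs) at infinite width. At finite width it survives for at most one SNR.
3. We identify when choosing the ridge by marginal likelihood closes the gap.

Section 2 sets up the model and surveys related work. Section 3 states the results, and Section 4 comments on them. All proofs are in Appendix A.

## 2 Background on the Random Features Model

The inputs $x_1,\dots,x_n$ and weights $\theta_1,\dots,\theta_N$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. They form the rows of $X$ and $\Theta$. The responses are
$$y_i=f_d(x_i)+\epsilon_i,\qquad f_d(x)=\beta_{d,0}+\langle x,\beta_d\rangle+f_d^{NL}(x).$$
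The errors are i.i.d. and independent of everything else, with mean zero, variance $\tau^2\ge0$ and a finite fourth moment.

### 2.1 Ridge Training

Let $\boldsymbol\sigma(x)=\sigma(\Theta x/\sqrt d)\in\mathbb R^N$, and let $Z\in\mathbb R^{n\times N}$ have rows $\boldsymbol\sigma(x_i)^T$. Put
$$\kappa=Nn\lambda/d,\qquad G=(ZZ^T+\kappa I)^{-1},\qquad \tilde G=(Z^TZ+\kappa I)^{-1}.$$
The minimizer of $\|y-Z\mathbf a\|^2+\kappa\|\mathbf a\|^2$ is $\hat{\mathbf a}=\tilde GZ^Ty$. The predictor $\hat f(x)=\boldsymbol\sigma(x)^T\hat{\mathbf a}$ has risk $R_{RF}(\lambda)=\mathbb E_x(f_d(x)-\hat f(x))^2$.

### 2.2 The Bayesian Model

Take the prior $\mathbf a\sim\mathcal N(0,(\phi\kappa)^{-1}I)$ and the likelihood $y\sim\mathcal N(Z\mathbf a,\phi^{-1}I)$. The marginal likelihood is maximized over $\phi$ at $\hat\phi^{-1}=\kappa y^TGy/n$. With this choice, the PPV averaged over a test point is
$$S^2_{RF}(\lambda)=\frac\kappa n\,y^TGy\,\big(1+\operatorname{tr}U\tilde G\big),\qquad U=\mathbb E_x\,\boldsymbol\sigma(x)\boldsymbol\sigma(x)^T. \tag{1}$$
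This is the statistic studied by BBM. It is rational in $\lambda$, and $S^2_{RF}(0)\in[0,\infty]$ denotes its limit as $\lambda\downarrow0$ **at fixed $d$**.

### 2.3 Previous Works

The closest results are Propositions 1, 2 and 4 of BBM, which rest on Mei and Montanari (2022). Caprio et al. (2026) carry the BBM asymptotics over to contaminated priors and likelihoods. Popa et al. (2026) compare Bayesian and conformal interval widths for ridge predictors. Clarté et al. (2023) study calibration and empirical Bayes tuning in RF classification. The comparison of marginal likelihood with cross-validation goes back to Wahba (1985). Adlam and Pennington (2020) observed that the RF risk has a generalized cross-validation form, which suggested the parametrization in Section 3.2.

Risk formulas have since been obtained at polynomial scalings (Hu et al., 2024) and in non-asymptotic form (Cheng and Montanari, 2024; Defilippis et al., 2024). Fan et al. (2026) and Ma and Misiakiewicz (2026) prove local laws that cover nonlinear features. These laws hold on regular spectral domains or away from the spectrum, and lose factors $n^\varepsilon$. Proposition 1 requires estimates at the hard edge with no such loss. For the hard edge with independent entries, see Cacciapuoti et al. (2013). To our knowledge, Propositions 1, 3 and 4 are new.

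Several tools are borrowed. The kernel linearization is that of Ghorbani et al. (2021) and Mei and Montanari (2022). The leave-one-out step follows Silverstein and Bai (1995) and Louart et al. (2018). Controlling an inverse through distances to subspaces is as in Tao and Vu (2010), and adding one vector at a time is as in Srivastava and Vershynin (2013). Lemma 3 is related to the results of Nguyen and Vu (2018) for independent entries.

## 3 Results

### 3.1 Sharp Asymptotic Characterization

We use the assumptions of BBM, with a nonzero linear signal.

**Assumption 1.** $N/d\to\psi_1$ and $n/d\to\psi_2$, with $\psi_1,\psi_2\in(0,\infty)$.

**Assumption 2.** The activation is weakly differentiable, with $|\sigma(t)|,|\sigma'(t)|\le c_0e^{c_1|t|}$. For standard normal $g$, the numbers $\mu_0=\mathbb E\sigma(g)$, $\mu_1=\mathbb Eg\sigma(g)$ and $\mu_*^2=\mathbb E\sigma(g)^2-\mu_0^2-\mu_1^2$ are positive.

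**Assumption 3.** $\beta_{d,0}^2\to F_0^2$ and $\|\beta_d\|^2\to F_1^2>0$. The function $f_d^{NL}$ is an independent centered Gaussian process. Its covariance is continuous and rotation invariant, and has no spherical harmonic component of degree 0 or 1. Its pointwise variance tends to $F_*^2$.

Write $\zeta=\mu_1/\mu_*$ and $s=\zeta^{-2}$. The SNR is $\rho=F_1^2/(F_*^2+\tau^2)\in(0,\infty]$. The function
$$h(q)=(1-q)(q+s)/q$$
decreases from $\infty$ to $0$ on $(0,1]$. Let $q_0$ solve $h(q_0)=\min(\psi_1,\psi_2)$. The equation
$$(\psi_1-h(q))(\psi_2-h(q))=\frac{\psi_1\psi_2\lambda}{\mu_1^2}\,\frac{1-q}{q} \tag{2}$$
defines an increasing homeomorphism $\lambda\mapsto q(\lambda)$ from $[0,\infty)$ to $[q_0,1)$. Set
$$\mathcal S^2(\lambda)=F_1^2\,q(\lambda)+F_*^2+\tau^2 .$$

This is the limit obtained by BBM, with $q=1/(1-\chi\zeta^2)$ and $\chi=\nu_1\nu_2$ in their notation. Indeed, at $\xi=\mathrm i\sqrt{\psi_1\psi_2\lambda}/\mu_*$ their $\nu_1,\nu_2$ are purely imaginary, and their two fixed point equations read $-\xi\nu_l=\psi_l-h(q)>0$. The product of these is (2).

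**Proposition 1.** *Let Assumptions 1–3 hold. Fix $\Lambda\in(0,\infty)$ and any deterministic sequence $\lambda_d\in[0,\Lambda]$. The following are equivalent:*

- *(a) $|N-n|+d\sqrt{\lambda_d}\to\infty$.*
- *(b) $S^2_{RF}(\lambda_d)-\mathcal S^2(\lambda_d)\to0$ in probability.*
- *(c) $\sup_{\lambda_d\le\lambda\le\Lambda}|S^2_{RF}(\lambda)-\mathcal S^2(\lambda)|\to0$ in probability.*

The theorem of BBM is (b) for a constant positive sequence. By Proposition 1, the limits $\lambda\to0$ and $d\to\infty$ commute exactly when $|N-n|\to\infty$, however slowly. At $N=n$ the formula is valid exactly when $\lambda_d\gg d^{-2}$. Statement (c) also permits a ridge chosen from the data.

### 3.2 Comparison with Generalization Error at Finite Width

Define $r=1/\rho$ and the following functions of $q$:
$$p=1-q,\qquad e=h-p^2=\frac{p(q^2+s)}q,\qquad a=\psi_1-h,\qquad b=\psi_2-h,\qquad D=ab+e(a+b).$$
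We first recall the known risk in these variables.

**Proposition 2** (Mei and Montanari, 2022, Theorem 2). *Under Assumptions 1–3 and for fixed $\lambda>0$, $R_{RF}(\lambda)\to\mathcal R(\lambda)$ in probability, where at $q=q(\lambda)$*
$$\mathcal R+\tau^2=F_1^2\,\psi_2\,\frac{a(q^2+r)+e(q+r)}{D}. \tag{3}$$

Define $\mathcal R(0)\in(0,\infty]$ by continuity, and put
$$\operatorname{gap}(\lambda)=\mathcal R(\lambda)+\tau^2-\mathcal S^2(\lambda).$$
A positive gap means that the posterior is overconfident, and a negative gap that it is conservative. The thresholds below are expressed through
$$\mathcal M(q)=p+\frac{he}{ap},\qquad \frac1{\varrho(q)}=q\Big(\frac{\psi_2}{\mathcal M(q)}-1\Big)_+,$$
with $1/0=\infty$. Their explicit form uses the condition
$$\zeta^2\le27\quad\text{or}\quad\psi_1\ge\psi_2+1. \tag{M}$$
ReLU has $\zeta^2=\pi/(\pi-2)$, so it satisfies (M) at all aspect ratios.

**Proposition 3.** *For all $\psi_1,\psi_2\in(0,\infty)$, $\mathcal R$ attains its minimum on $[0,\infty)$. Let $\lambda^{opt}$ be any minimizer.*

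1. *If $\lambda^{opt}>0$, which is always so when $\psi_1\le\psi_2$, then*
$$\operatorname{sign}\operatorname{gap}(\lambda^{opt})=\operatorname{sign}\big(q(\lambda^{opt})-\zeta^{-4/3}\big).$$
2. *There is $\rho_c(\psi_1,\psi_2,\zeta)\in[0,\infty]$ such that $\operatorname{gap}(\lambda^{opt})>0$ for $\rho<\rho_c$ and $\operatorname{gap}(\lambda^{opt})<0$ for $\rho>\rho_c$. Moreover, $\rho_c=0$ if and only if $\zeta\le1$.*
3. *If $\zeta>1$ and (M) holds, then $\rho_c=\varrho(\max\{q_0,\zeta^{-4/3}\})$.*

The dividing value $\zeta^{-4/3}$ depends on the activation alone. For ReLU with $\psi_1=\psi_2=3$, item 3 gives $\rho_c\approx0.93$. The two SNRs examined numerically by BBM, $1/5$ and $5$, lie on opposite sides of it.

### 3.3 Tuning by Marginal Likelihood

Let $\lambda_d>0$ tend to zero and satisfy condition (a). The choice $\lambda_d=1/d$ always works. Let $\hat\lambda$ maximize the marginal likelihood over $\lambda\in[\lambda_d,\infty]$, jointly with $\phi$. We say that *agreement holds* if
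$$R_{RF}(\hat\lambda)+\tau^2-S^2_{RF}(\hat\lambda)\to0\quad\text{in probability}.$$

**Proposition 4.** *Let Assumptions 1–3 hold.*

1. *If $\psi_1\le\psi_2$, agreement holds for every $\rho\in(0,\infty]$.*
2. *If $\psi_1>\psi_2$, there is $\rho_{eb}(\psi_1,\psi_2,\zeta)\in(0,\infty]$ such that agreement holds for $\rho<\rho_{eb}$. For $\rho>\rho_{eb}$, we have $\hat\lambda\to0$ and $S^2_{RF}(\hat\lambda)\to\mathcal S^2(0)$ in probability.*
3. *If $\psi_1>\psi_2$ and (M) holds, then $\rho_{eb}=\varrho(q_0)$. For $\rho>\rho_{eb}$, the gap is negative at every $\lambda\in[0,\infty)$.*

As $\psi_1\to\infty$, $\varrho(q_0)$ tends to $(1-q_0)/[q_0(\psi_2-1+q_0)]$. This is the threshold $\rho_*$ of Mei and Montanari that appears in BBM.

## 4 Discussion

**Why Infinite Width Is Special.** The gap vanishes exactly at the stationary points of the limiting marginal likelihood, by (12) and (14) below. Identity (13) relates the gap to the slope of the risk, up to a term of order $1/\psi_1$. At infinite width that term disappears, so a positive risk-optimal ridge is calibrated. At finite width, minimizing the risk and calibrating the posterior are different goals.

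**Scope.** Proposition 1 shows that the formula fails when condition (a) fails, but does not identify what replaces it. Propositions 3 and 4 compare second moments, as BBM do. Exact coverage of predictive intervals would also depend on the shape of the noise law.

## A Proofs

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Positive constants $c,C$ never depend on $d$ or $\lambda$. Put
$$k=|N-n|,\qquad \eta=\sqrt{n\kappa}\asymp d\sqrt\lambda,\qquad \Omega=XX^T/d.$$
For $\lambda\le\Lambda$ we have $\kappa\le C\eta$ and $\eta\le Cn$.

By rotation invariance, we may take $\beta_d$ uniform on its sphere and independent of everything else. Then $y=\beta_{d,0}\mathbf 1+y'$, where $y'$ is centered given $(X,\Theta)$. Its conditional covariance $C_y$ depends only on $X$.

### A.1 Preliminary Lemmas

Given $X$, the columns $\mathbf z_j$ of $Z$ are i.i.d. Write $m_d\mathbf 1$ for their mean and $H$ for their second moment matrix. Let $Z_j$ be $Z$ without column $j$. We use the following property of a random vector $w$:
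$$\mathbb Eww^T=I,\qquad \mathbb E|w^TAw-\operatorname{tr}A|^4\le C\|A\|_F^4\quad\text{for all matrices }A. \tag{Q}$$

**Lemma 1.** *We have $m_d\to\mu_0$, and the following hold uniformly over a set of designs $X$ whose probability tends to one.*

1. *$\|\Omega\|\le C$, and the spectral law of $\Omega$ tends to the Marchenko–Pastur law. In operator norm,*
$$H=m_d^2\mathbf 1\mathbf 1^T+\mu_1^2\Omega+\mu_*^2I+o(1),\qquad C_y=F_1^2\Omega+(F_*^2+\tau^2)I+o(1).$$
2. *Given $X$, the vectors $H^{-1/2}\mathbf z_j$ satisfy (Q).*
3. *For each $T>0$, with conditional probability at least $1-C/T$, we have $H\preceq T(I+Z_jZ_j^T/d)$ for all $j$.*

*The statements about $H$ and the columns also hold for $U$ and the rows, given $\Theta$.*

*Proof.* (1) The claims on $\Omega$ are classical. Let $Q_l$ be the Gegenbauer polynomial of degree $l$ with $Q_l(d)=1$, and let $B_l$ be the dimension of the spherical harmonics of degree $l$. Recall that $|Q_l|\le1$ and
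$$\mathbb E_xQ_l(\langle u,x\rangle)Q_l(\langle x,v\rangle)=Q_l(\langle u,v\rangle)/B_l.$$
For $l\ge2$, the matrix $M_l=(Q_l(\langle x_i,x_j\rangle))_{ij}-I$ therefore satisfies
$$\mathbb E\operatorname{tr}M_l^4\le n^4B_l^{-3}+2n^3B_l^{-2}+n^2\,\mathbb EQ_l(\langle x_1,x_2\rangle)^4\le C/d.$$
For $l=2$ this uses $B_2\asymp d^2$ and $Q_2(t)=(t^2-d)/(d^2-d)$. For $l\ge3$ it uses $\mathbb EQ_l^4\le1/B_l\le Cd^{-3}$.

Both $H$ and the covariance of $f_d^{NL}(X)$ come from kernels $\sum_l\alpha_lQ_l$ with $\alpha_l\ge0$. For $H$, $\alpha_0=m_d^2$, $\alpha_1\to\mu_1^2$ and $\sum_{l\ge2}\alpha_l\to\mu_*^2$. These limits, and that of $m_d$, hold because a spherical coordinate is uniformly subgaussian and asymptotically normal. For $f_d^{NL}$, $\alpha_0=\alpha_1=0$ and $\sum\alpha_l\to F_*^2$. The bound $\mathbb E\|M_l\|\le Cd^{-1/4}$ and the triangle inequality finish this part. In particular, $H\succeq cI$, and at most one eigenvalue of $H$ exceeds $C$.

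(2) The Poincaré inequality on the sphere gives $\|f-\mathbb Ef\|_{L^l}\le C_l\|\,|\nabla f|\,\|_{L^l}$ for $l\ge2$. Let $t_i=\langle x_i,\theta\rangle/\sqrt d$, and let $\tilde{\mathbf z}=(\sigma(t_i)-m_d)_i$ be a centered column. All moments of $\sigma'(t_i)$ are bounded. For a vector $v$ and a symmetric $A$,
$$|\nabla_\theta\,v^T\tilde{\mathbf z}|^2\le C\sum_iv_i^2\sigma'(t_i)^2,\qquad |\nabla_\theta\,\tilde{\mathbf z}^TA\tilde{\mathbf z}|^2\le C\sum_i(A\tilde{\mathbf z})_i^2\sigma'(t_i)^2.$$
The first bound gives $\|v^T\tilde{\mathbf z}\|_{L^8}\le C\|v\|$. By Minkowski's and Hölder's inequalities, the second then gives $\|\tilde{\mathbf z}^TA\tilde{\mathbf z}-\mathbb E\tilde{\mathbf z}^TA\tilde{\mathbf z}\|_{L^4}\le C\|A\|_F$. Property (Q) follows, since $\|H^{-1}\|\le C$ and $m_d^2\mathbf 1\mathbf 1^T\preceq H$ implies $\|m_dH^{-1/2}\mathbf 1\|\le1$.

(3) Split the columns into two halves. The average over a half $J$ is $m_d\mathbf 1+v_J$, with $\mathbb E\|v_J\|^2\le C$. By Cauchy–Schwarz,
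$$m_d^2\mathbf 1\mathbf 1^T\preceq\frac2{|J|}\sum_{i\in J}\mathbf z_i\mathbf z_i^T+2\|v_J\|^2I.$$
For each $j$, use the half that omits $j$. Conclude by $H\preceq m_d^2\mathbf 1\mathbf 1^T+CI$ and Markov's inequality. ∎

Let $\mathcal T$ be the event that all conclusions of Lemma 1 hold, for rows and columns, with a fixed $T$. Its probability is at least $1-C/T-o(1)$. From now on constants may depend on $T$. On $\mathcal T$,
$$\mathbb E[yy^T\mid X,\Theta]\preceq C(I+ZZ^T/d),\qquad U\preceq C(I+Z^TZ/d). \tag{4}$$

In the next two lemmas, $w_1,\dots,w_M\in\mathbb R^n$ are i.i.d., satisfy (Q), and form the columns of $W$. The failure probabilities in Lemma 2 do not involve $n$. This is what avoids a logarithmic loss.

**Lemma 2.** *Let $\Gamma=(W^TW+\kappa I)^{-1}$ and fix $L$. In each case below, if $m$ exceeds a constant, the bounds hold for some event $E$ with $\mathbb P(E^c)\le Cm^{-1/2}$.*

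1. *If $\kappa=0$ and $m=n-M$, then $W$ has rank $M$ on $E$, and*
$$\mathbb E[1_E(\operatorname{tr}\Gamma)^2]\le Cn^2/m^2,\qquad \mathbb E[1_E\operatorname{tr}\Gamma^2]\le Cn^2/m^3.$$
2. *If $m=\sqrt{n\kappa}$ and $cn\le M\le n+Lm$, then $\mathbb E[1_E\Gamma_{ii}^2]\le C/m^2$ for all $i$.*

*Proof.* Let $W_j$ and $\Gamma_j$ be formed from the first $j$ vectors, and put $P_j=I-W_j\Gamma_jW_j^T$. Then $0\preceq P_j\preceq P_{j-1}\preceq I$. Block inversion gives
$$\Gamma_j=(\Gamma_{j-1}\oplus0)+\delta_j^{-1}\binom{v_j}{-1}\binom{v_j}{-1}^T, \tag{5}$$
where $v_j=\Gamma_{j-1}W_{j-1}^Tw_j$ and $\delta_j=\kappa+w_j^TP_{j-1}w_j$.

*Lower bounds on $\delta_j$.* The matrix $P_{j-1}$ dominates a projection of rank $n_j=n-j+1$ whenever $n_j>0$. If $n_j>m$, put $\ell_j=n_j-n_j^{7/8}$. By (Q), the conditional probability of $\delta_j<\ell_j$ is at most $Cn_j^{-3/2}$. These bounds sum to $Cm^{-1/2}$. In case 1 this covers every $j$.

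In case 2, at most $(L+1)m$ indices remain. Let $t=\operatorname{tr}P_M$, and let $P^{(j)}$ be $P_M$ computed without $w_j$. Then $\operatorname{tr}P^{(j)}\le t+1$ and
$$M-n+t=\kappa\operatorname{tr}\Gamma=\sum_j\frac{\kappa}{\kappa+w_j^TP^{(j)}w_j}.$$
By (Q), the inequality $w_j^TP^{(j)}w_j\le2\operatorname{tr}P^{(j)}+\sqrt m$ fails with probability at most $C/m$. So with probability $1-C/m$ it holds for at least half of the indices, and then
$$(Lm+t)(\kappa+2t+2+\sqrt m)\ge M\kappa/2\ge cm^2.$$
For large $m$ this forces $\kappa+t\ge2c'm$ for a constant $c'>0$.

Put $\ell_j=c'm$ for the remaining indices. Given a past in which $\kappa+\operatorname{tr}P_{j-1}\ge2c'm$, (Q) bounds the probability of $\delta_j<\ell_j$ by $Cm^{-2}$. Let $E_j=\{\delta_i\ge\ell_i\text{ for all }i\le j\}$ and $E=E_M$. Since $\operatorname{tr}P_{j-1}\ge t$, we get $\mathbb P(E^c)\le Cm^{-1/2}$ in both cases.

*Moments.* Given the past, $\mathbb Ev_jv_j^T\preceq\Gamma_{j-1}$. By (Q), also $\mathbb Ev_j(i)^4\le C(\Gamma_{j-1})_{ii}^2$ and $\mathbb E\|v_j\|^4\le C(\operatorname{tr}\Gamma_{j-1})^2$. For $j>i$, (5) gives
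$$\mathbb E[1_{E_j}(\Gamma_j)_{ii}^2]\le(1+2/\ell_j+C/\ell_j^2)\,\mathbb E[1_{E_{j-1}}(\Gamma_{j-1})_{ii}^2].$$
At $j=i$ the left side is at most $\ell_i^{-2}$.

Write $\bar n_j=\max(n_j,m)$. The factor above is $1+2/n_j+O(n_j^{-9/8})$ when $n_j>m$, and the remaining factors have a bounded product. So the product from $i+1$ to $j$ is at most $C(\bar n_i/\bar n_j)^2$, and
$$\mathbb E[1_{E_j}(\Gamma_j)_{ii}^2]\le C/\bar n_j^2.$$
This proves case 2. It also gives $\mathbb E[1_{E_j}(\operatorname{tr}\Gamma_j)^2]\le Cn^2/\bar n_j^2$.

In case 1, (5) now shows that $f_j=\mathbb E[1_{E_j}\operatorname{tr}\Gamma_j^2]$ satisfies $f_j\le(1+2/\ell_j)f_{j-1}+Cn^2/n_j^4$. Hence
$$f_M\le C\sum_{l>m}n^2l^{-4}(l/m)^2\le Cn^2/m^3.\qquad∎$$

**Lemma 3.** *Let $m=n-M$ exceed a suitable constant, and let $P$ project onto $\ker W^T$. For every deterministic symmetric $A$ with trace zero,*
$$\mathbb E\big[1_{\{\operatorname{rank}W=M\}}\|PAP\|_F^2\big]\le C(m/n)^{3/2}\|A\|_F^2.$$

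*Proof.* Define projections $\Pi_l$ of rank $l$ by $\Pi_n=I$ and $\Pi_{l-1}=\Pi_l-uu^T$. Here $u=\Pi_lw/\|\Pi_lw\|$ for the next vector $w$. If $\Pi_lw=0$, take any measurable unit vector in the range of $\Pi_l$. When $W$ has full rank, $\Pi_m=P$.

Write $\Pi_lA\Pi_l=\alpha_l\Pi_l+A_l$ with $\operatorname{tr}A_l=0$, and put $f_l=\|A_l\|_F^2$. Then
$$\alpha_{l-1}-\alpha_l=-\frac{u^TA_lu}{l-1},\qquad f_{l-1}\le f_l-2\|A_lu\|^2+(u^TA_lu)^2.$$
Condition on the past. The event $\|\Pi_lw\|^2<l/2$ has probability at most $C/l^2$. Splitting on it and using (Q) gives $\mathbb E(u^TA_lu)^2\le Cf_l/l^2$. The inequality $1/x\ge2/l-x/l^2$ gives
$$\mathbb E\|A_lu\|^2\ge\frac{f_l}{l}-\frac{\operatorname{Cov}(\|A_lw\|^2,\|\Pi_lw\|^2)}{l^2}\ge\frac{f_l}l-\frac{Cf_l}{l^{3/2}}.$$
For large $l$ we get $\mathbb Ef_{l-1}\le(1-\frac3{2l})\mathbb Ef_l\le(1-\frac1l)^{3/2}\mathbb Ef_l$. Thus $\mathbb Ef_l\le(l/n)^{3/2}\|A\|_F^2$. Since $\alpha_n=0$,
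$$\|\alpha_m\|_{L^2}\le C\sum_{l>m}l^{-2}(l/n)^{3/4}\|A\|_F\le Cm^{-1/4}n^{-3/4}\|A\|_F.$$
Finally, $\|\Pi_mA\Pi_m\|_F^2=m\alpha_m^2+f_m$. ∎

For $\kappa>0$, let $\omega>0$ be the unique solution of
$$\omega=N-n+\kappa\operatorname{tr}\bar G,\qquad \bar G=(\kappa I+\omega H)^{-1}.$$
It exists because the right side decreases in $\omega$ and equals $N$ at zero. Define
$$\Xi=\frac\kappa n\operatorname{tr}G\,(1+\operatorname{tr}U\tilde G),\qquad\text{so that}\qquad S^2_{RF}=\Xi\,\frac{y^TGy}{\operatorname{tr}G}.$$

**Lemma 4.** *Fix $L,T,\Lambda$. Suppose that $\lambda\le\Lambda$, $k\le L\eta$, and $\eta$ and $d$ exceed suitable constants. On $\mathcal T$ we have $\omega\asymp\eta$ and $\operatorname{tr}\bar G\asymp n/\eta$, and, uniformly in such $\lambda$,*
$$\frac{\operatorname{tr}\Omega\bar G}{\operatorname{tr}\bar G}=q(\lambda)+o(1),\qquad \frac\kappa d\operatorname{tr}\bar G=\psi_2-h(q(\lambda))+o(1). \tag{6}$$
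*On $\mathcal T$, outside an event of probability $C\eta^{-1/8}$, we have for $A\in\{I,\Omega,C_y\}$*
$$|\Xi-1|+\frac{|\operatorname{tr}A(G-\bar G)|+|y^TGy-\operatorname{tr}C_yG|}{\operatorname{tr}\bar G}\le C\eta^{-1/4}. \tag{7}$$

*Proof. Step 1: orders of magnitude.* Lemma 1 gives $\kappa\operatorname{tr}\bar G\asymp\eta^2/(\kappa+\omega)$. So $\omega\le L\eta+C\eta^2/\omega$, and $\omega\le C\eta$. Hence $c\eta\le\kappa\operatorname{tr}\bar G\le\omega+k\le C\eta$. Also
$$N=\omega(1+\operatorname{tr}H\bar G)\le1+\omega(1+C\operatorname{tr}\bar G)\le1+C\omega n/\eta,$$
so $\omega\ge c\eta$.

*Step 2: proof of (6).* By compactness, it suffices to consider sequences along which $\lambda\to\lambda_\infty$ and $\kappa/\omega\to\vartheta$. Put $z=s+\vartheta/\mu_1^2>0$. The Marchenko–Pastur equation for $g=\lim n^{-1}\operatorname{tr}(\Omega+zI)^{-1}$ is $1/g=z+q$, where $q=1/(1+\psi_2g)$. The rank-one term in $H$ does not affect normalized resolvent traces, so
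$$\frac{\operatorname{tr}\Omega\bar G}{\operatorname{tr}\bar G}\to q,\qquad \frac\omega d\operatorname{tr}\bar G\to\frac{1-q}{\mu_1^2q},\qquad \frac\omega d\operatorname{tr}H\bar G\to h(q).$$
Therefore $\omega/d\to\psi_1-h(q)$ and $\kappa\operatorname{tr}\bar G/d\to\psi_2-h(q)$. Both limits are nonnegative. Computing their product from the middle limit above gives (2). Thus $q=q(\lambda_\infty)$.

*Step 3: a trace identity.* Let
$$G_j=(Z_jZ_j^T+\kappa I)^{-1},\qquad \pi_j=\kappa\tilde G_{jj}=\frac1{1+\mathbf z_j^TG_j\mathbf z_j},\qquad \pi=\sum_j\pi_j=N-n+\kappa\operatorname{tr}G.$$
Let $B$ depend only on $X$, with $\|H^{-1/2}BH^{1/2}\|\le C$. From $(ZZ^T+\kappa I)G=I$ and $\mathbf z_j^TG=\pi_j\mathbf z_j^TG_j$, we obtain
$$\operatorname{tr}B=\operatorname{tr}\big(GB(\kappa I+\pi H)\big)+\sum_j\pi_j\varepsilon_j,\qquad \varepsilon_j=\mathbf z_j^TG_jB\mathbf z_j-\operatorname{tr}GBH. \tag{8}$$

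Apply Lemma 2(2) to $W=H^{-1/2}Z$, given $X$. Since $\tilde G\preceq C\Gamma$, we have $\mathbb E[1_E\sum\pi_j^2]\le C\kappa$. So $\sum\pi_j^2\le\kappa\eta^{1/4}$ except with probability $C\eta^{-1/4}$. Cauchy–Schwarz then gives $\kappa\operatorname{tr}G\le\pi+k\le C\eta^{9/8}$.

Put $G_j'=H^{1/2}G_jH^{1/2}$. On $\mathcal T$, Lemma 1(3) gives
$$\|G_j'\|\le C/\kappa,\qquad \operatorname{tr}G_j'\le C(\operatorname{tr}G+1/\kappa+1).$$
Hence, for all $j$,
$$\|G'_j\|_F^2\le C\eta^{9/8}/\kappa^2. \tag{9}$$
Given $X$, the event (9) for index $j$ is independent of $\mathbf z_j$. Also $G_j-G$ has rank one and lies between $0$ and $G_j$, so $|\operatorname{tr}(G_j-G)BH|\le C\|G_j'\|$. By (Q), the second moment of $\varepsilon_j$ restricted to (9) is at most $C\eta^{9/8}/\kappa^2$.

Markov's inequality gives $\sum\varepsilon_j^2\le N\eta^{5/4}/\kappa^2$ outside a further event of probability $C\eta^{-1/8}$. By Cauchy–Schwarz, the last term of (8) is then $O(n\eta^{-1/4})$.

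*Step 4: proof of (7).* With $B=I$, (8) reads $N=\kappa\operatorname{tr}\tilde G\,(1+\operatorname{tr}HG)+O(n\eta^{-1/4})$. The same statement for $Z^T$ is $\Xi=1+O(\eta^{-1/4})$.

The matrix $B=\omega A\bar G$ is admissible, because $\|\omega\bar GH^{1/2}\|\le C$. It gives
$$\operatorname{tr}A(\bar G-G)=(\pi-\omega)\operatorname{tr}(GA\bar GH)+O(n\eta^{-5/4}),\qquad \pi-\omega=\kappa\operatorname{tr}(G-\bar G).$$
For $A=I$, this says that $\operatorname{tr}(\bar G-G)\,(1+\kappa\operatorname{tr}G\bar GH)=O(n\eta^{-5/4})$. The second factor is at least one, since $\bar GH\succeq0$. This proves the trace bound for $A=I$, and shows that $|\pi-\omega|\le C\eta^{3/4}$. For the other choices of $A$, use $|\operatorname{tr}GA\bar GH|\le\|A\|\operatorname{tr}G/\omega$.

Given $(X,\Theta)$, the vector $y'$ is a sum of three independent parts with bounded covariances. They are a linear image of a spherical vector, a Gaussian vector, and a vector of i.i.d. entries with four moments. The standard variance bounds for quadratic forms give
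$$\operatorname{Var}(y'^TGy'\mid X,\Theta)\le C\|G\|_F^2\le C\operatorname{tr}G/\kappa\le C(\operatorname{tr}\bar G)^2/\eta.$$
Moreover, $\mathbf 1^TG\mathbf 1\le C\|H^{1/2}GH^{1/2}\|\le C/\kappa\le C\operatorname{tr}\bar G/\eta$. Chebyshev's inequality, with Cauchy–Schwarz for the cross term, completes (7). ∎

### A.2 Proof of Proposition 1

Clearly (c) implies (b). Write $\eta_d$ for the value of $\eta$ at $\lambda_d$.

**(a) implies (c).** We also show that $\Xi\to1$ uniformly on $[\lambda_d,\Lambda]$. Fix a small $\varepsilon>0$.

*The range $\eta\ge\varepsilon k$.* Here $\eta\ge\underline\eta=\max(\eta_d,\varepsilon k)\to\infty$. Cover the range by a geometric grid in $\kappa$ with ratio $1+\delta$, and apply Lemma 4 with $L=1/\varepsilon$ at each grid point. The exceptional probabilities sum to $O(\underline\eta^{-1/8})$. So on $\mathcal T$, both $S^2_{RF}-\mathcal S^2$ and $\Xi-1$ tend to zero in probability, uniformly on the grid.

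Between adjacent grid points, $\kappa y^TGy$ and $\kappa\operatorname{tr}G$ increase by a factor at most $1+\delta$. Likewise $1+\operatorname{tr}U\tilde G$ decreases by at most that factor. Letting $d\to\infty$, then $T\to\infty$ and $\delta\to0$, gives uniform convergence on this range.

*The range $\eta<\varepsilon k$.* Along the values of $d$ for which this range is nonempty, (a) forces $k\to\infty$. Its upper endpoint $\kappa'=\varepsilon^2k^2/n$ belongs to the first range and corresponds to $\lambda'\le C\varepsilon^2$.

Apply Lemma 2(1) to the whitened columns if $N<n$, and to the whitened rows if $N>n$. With probability tending to one, $Z$ has full rank. Since $H,U\succeq cI$, its nonzero squared singular values $\xi_i$ satisfy
$$\sum\xi_i^{-1}=O_P(n/k),\qquad \sum\xi_i^{-2}=O_P(n^2/k^3).$$
Let $u_i,v_i$ be the left and right singular vectors. Let $P_L,P_R$ project onto $\ker Z^T$ and $\ker Z$. One of these has rank $k$ and the other is zero. With
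$$\mathsf A(\kappa)=\sum_i\frac{(u_i^Ty)^2}{\xi_i+\kappa},\qquad \mathsf B(\kappa)=1+\sum_i\frac{v_i^TUv_i}{\xi_i+\kappa},$$
formula (1) becomes, for all $\kappa\ge0$,
$$nS^2_{RF}=\kappa\mathsf A\mathsf B+\|P_Ly\|^2\,\mathsf B+\operatorname{tr}(UP_R)\,\mathsf A. \tag{10}$$

By (4), the numerators in $\mathsf A$ and $\mathsf B$ have conditional means at most $C(1+\xi_i/d)$. Also $\|P_Ly\|^2+\operatorname{tr}UP_R=O_P(k)$. Thus $\mathsf A$ and $\mathsf B$ are $O_P(n/k)$, and their derivatives are $O_P(n^2/k^3)$, uniformly in $\kappa\ge0$.

By (10), $S^2_{RF}$ varies by at most $\varepsilon^2O_P(1)$ over $[0,\kappa']$, and the $O_P(1)$ factor does not depend on $\varepsilon$. The same holds for $\Xi$, which is (1) with $yy^T$ replaced by $I$. Since $\mathcal S^2$ is continuous at zero, letting $\varepsilon\to0$ proves (c).

**(b) implies (a).** Suppose that (b) holds and that $k$ and $\eta_d$ are bounded along a subsequence. Work along it, so that $S^2_{RF}(\lambda_d)\to\mathcal S^2(0)>0$. By the definition of $S^2_{RF}(0)$, any zero $\lambda_d$ may be replaced by a sufficiently small positive number. Below, $G$ is evaluated at $\lambda_d$.

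*Step 1: concentration forces every signal direction to be negligible.* Write $S^2_{RF}=y^TQy$, where $Q$ is an $(X,\Theta)$-measurable multiple of $G$. Put $y_1=y-X\beta_d$ and $V=X^TQX/d$. The law of $\beta_d$ is symmetric. Averaging over its two signs gives
$$y_1^TQy_1+d\,\beta_d^TV\beta_d\to\mathcal S^2(0)\quad\text{in probability}.$$
Both terms are nonnegative, hence tight. Representing $\beta_d=\|\beta_d\|g/\|g\|$ with $g$ standard Gaussian, we get $y_1^TQy_1+F_1^2g^TVg\to\mathcal S^2(0)$.

Condition on everything except the coordinate of $g$ along a top eigenvector of $V$. The last expression is then a constant plus $F_1^2\|V\|$ times a $\chi_1^2$ variable. That law has no atoms, so $\|V\|\to0$ in probability. Equivalently,
$$\frac{\|X^TGX\|/d}{y^TGy}\to0\quad\text{in probability}. \tag{11}$$

*Step 2: boundedly many eigenvectors matter.* Choose $T$ large, then a large constant $\eta_1\ge\sup_d(k+\eta_d)$, then a much larger constant $\eta_2$. Let $G^{(l)}$ be the resolvent at $\kappa_l=\eta_l^2/n$. Apply Lemma 4 with $L=1$. For large $d$, with probability at least $0.9$, $\mathcal T$ holds and
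$$\operatorname{tr}\Omega G^{(1)}\ge cn/\eta_1,\qquad \operatorname{tr}G^{(2)}\le Cn/\eta_2,$$
where $c,C$ do not depend on $\eta_1,\eta_2$.

Let $\Pi$ be the spectral projection of $ZZ^T$ on $[0,\kappa_2]$. Its rank is at most $2\kappa_2\operatorname{tr}G^{(2)}\le C\eta_2$. Both $G(I-\Pi)$ and $G^{(1)}(I-\Pi)$ are bounded above by $2G^{(2)}$. For $\eta_2/\eta_1$ large, it follows that $\operatorname{tr}\Omega G^{(1)}\Pi\ge cn/(2\eta_1)$.

Now absorb $\eta_1,\eta_2$ into the constants. Since $G\succeq G^{(1)}\Pi$ and $\Pi$ has bounded rank,
$$\|X^TGX\|/d\ge cn,\qquad \operatorname{tr}G\le C(\|G\|+n).$$
By (4) and Markov's inequality, with probability at least $0.8$ these bounds hold together with $y^TGy\le C(\|G\|+n)$.

*Step 3: a dominant eigenvector carries signal.* Let $W$ consist of the first $n-m$ whitened columns, where $m\ge\sup_dk$ is a large constant. Let $P$ project onto $\ker W^T$. Put
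$$\bar q=\frac{\operatorname{tr}\Omega H^{-1}}{\operatorname{tr}H^{-1}}\ge c,\qquad A=H^{-1/2}(\Omega-\bar qI)H^{-1/2}.$$
The matrix $A$ is bounded and has trace zero. By Lemmas 2(1) and 3, with probability at least $0.9$ for large $d$, we have $\|(W^TW)^{-1}\|\le Cn$ and $\|PAP\|=o(1)$.

Suppose that $\|G\|\ge n/\delta$. A top unit eigenvector $u$ of $G$ then has $\|Z^Tu\|^2\le\delta/n$. On $\mathcal T$, the vector $v=H^{1/2}u$ is bounded, and
$$\|(I-P)v\|^2\le Cn\|W^Tv\|^2\le C\delta.$$
Hence $|u^T\Omega u-\bar q|=|v^TAv|\le C\sqrt\delta+o(1)$. For a small fixed $\delta$, this yields $\|X^TGX\|/d\ge\|G\|\,u^T\Omega u\ge c\|G\|$.

If instead $\|G\|<n/\delta$, Step 2 already gives a bound of this form. So for large $d$, with probability at least $0.7$,
$$\|X^TGX\|/d\ge c(\|G\|+n)\ge c'\,y^TGy.$$
This contradicts (11). ∎

### A.3 Derivation of the Form (3) in Proposition 2

The cited theorem gives convergence in $L^1$ to
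$$\mathcal R=F_1^2\,\mathcal E_1/\mathcal E_0+(F_*^2+\tau^2)\,\mathcal E_2/\mathcal E_0+F_*^2.$$
With $x=-\chi$ and $w=\zeta^2x$, its polynomials are
$$\begin{aligned}
-\mathcal E_0&=(\psi_1\psi_2-x^2)(1+w)^3-(\psi_1+\psi_2)w^2(1+w)+w^3-w^2-2xw(1+w),\\
-\mathcal E_1&=\psi_2(1+w)(\psi_1+xw),\\
-\mathcal E_2&=x^2(1+w)^3+\psi_1w^2(1+w)-w^3+w^2+2xw(1+w).
\end{aligned}$$
Here $w=p/q$ and $e=x+pq$. Substitution gives
$$-q^3\mathcal E_0=(\psi_1-p^2)(\psi_2-p^2)-e^2=D,$$
$$-q^3\mathcal E_1=\psi_2q(aq+e),\qquad -q^3(\mathcal E_0+\mathcal E_2)=\psi_2(a+e).$$
These yield (3). ∎

### A.4 Proof of Proposition 3

Put $\mathcal E=(\mathcal R+\tau^2)/F_1^2$ and $\gamma=\mathcal E-(q+r)=\operatorname{gap}/F_1^2$. Primes denote derivatives in $q$. We have
$$a'=b'=\frac e{pq},\qquad \frac{e'}e=\frac{2q}{q^2+s}-\frac1{pq},\qquad \psi_2(a+e)-D=ap^2+he.$$
Where $a>0$, the last identity and (3) give
$$\gamma=\frac{apq}{D}\,\Psi(q),\qquad \Psi(q)=\Big(1+\frac rq\Big)\mathcal M(q)-\psi_2. \tag{12}$$

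*The key identity.* Let $t=e/a$ and $\mathcal D=D/a=\psi_2-p^2+tb$. Then
$$\mathcal D\mathcal E=\psi_2\big(q^2+r+t(q+r)\big),\qquad \mathcal D\gamma=(q+r)(p^2+ht)-\psi_2pq,$$
$$t'=t\Big(\frac{2q}{q^2+s}-\frac{1+t}{pq}\Big),\qquad \mathcal D'=2p+t'b+\frac{te}{pq}.$$
Differentiate the first equation, and use $\mathcal E=q+r+\gamma$ and $\psi_2-b=h$:
$$\mathcal D\mathcal E'+\mathcal D'\gamma=\psi_2(2q+t)+(q+r)\Big(t'h-2p-\frac{te}{pq}\Big).$$
Eliminate $\psi_2$ on the right using the formula for $\mathcal D\gamma$. The result is $\mathcal D\mathcal E'+K\gamma=(q+r)J$, where
$$K=\mathcal D'+\frac{(2q+t)\mathcal D}{pq},\qquad J=\frac{(2q+t)(p^2+ht)}{pq}+t'h-2p-\frac{te}{pq}.$$
Since $\mathcal D\ge(1+t)b$ and $t'b\ge-t(1+t)b/(pq)$, we have $K\ge2p>0$. In $J$, the terms of degree 0 and 2 in $t$ cancel. Using $e=h-p^2$, what remains is
$$J=\frac{2t}{q}\Big(p-\frac{sh}{q^2+s}\Big)=\frac{2tp\,(q^3-s^2)}{q^2(q^2+s)}.$$
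Therefore
$$\mathcal D\,\mathcal E'+K\gamma=\frac{2(q+r)p^2}{a}\Big(1-\frac{s^2}{q^3}\Big),\qquad \mathcal D,K>0. \tag{13}$$
The right side has the sign of $q-q_c$, where $q_c=\zeta^{-4/3}$.

*Item 1.* The function $\mathcal E$ extends smoothly to $q=1$, with $\mathcal E'(1)=2$. So its minimum is attained in $[q_0,1)$. If $\psi_1=\psi_2$, then $\mathcal E(q_0)=\infty$. If $\psi_1<\psi_2$, differentiating (3) at $a=0$ gives $\mathcal E'/\mathcal E=-2e/(pqb)<0$. In both cases $q_0$ is not a minimizer.

Thus $a>0$ at every minimizer, and (13) applies there. At an interior minimizer $\mathcal E'=0$, which proves item 1. At any minimizer $\mathcal E'\ge0$, so (13) also shows:

(∗) A minimizer with $\gamma\ge0$ satisfies $q\ge q_c$.

*Item 2.* Write $\mathcal E=\mathcal B+r(1+\mathcal V)$, where $\mathcal B=\psi_2q(aq+e)/D\ge0$ and $\mathcal V=(ap^2+he)/D>0$. We have $\psi_2/(1+\mathcal V)=b+e/(1+t)$, whose derivative is
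$$\frac{2et}{(1+t)pq}+\frac{2p}{(1+t)^2}>0.$$
So $\mathcal V$ is strictly decreasing. Let $q_1,q_2$ be minimizers for $r_1<r_2$. Adding their optimality inequalities gives $q_1\le q_2$.

Suppose that $\gamma\ge0$ at $(q_1,r_1)$. If $q_2=q_1$, then $\gamma>0$ at $(q_2,r_2)$ because $\partial_r\gamma=\mathcal V>0$. If $q_2>q_1$, then $q_2$ is interior and exceeds $q_c$ by (∗), so again $\gamma>0$. The threshold is therefore
$$1/\rho_c=\inf\{r\ge0:\text{some minimizer has }\gamma\ge0\}.$$
If $\zeta\le1$, this set is empty by (∗), and $\rho_c=0$. If $\zeta>1$, comparison with $\mathcal E(1)=1+r$ gives $r\mathcal V\le1$ at each minimizer. Minimizers then tend to $1>q_c$ as $r\to\infty$, so $\rho_c>0$.

*Item 3.* Write $\mathcal M=p+\varphi/a$, where $\varphi=(1-q)(q+s+s/q+s^2/q^2)$. Then
$$\varphi'<1-2q-s/q^2\le1-3s^{1/3},\qquad \mathcal M'<-1+\varphi'/a.$$
If $\zeta^2\le27$, then $\varphi'<0$. If $\psi_1\ge\psi_2+1$, then $a\ge1>\varphi'$. So under (M), both $\mathcal M$ and $\Psi$ are strictly decreasing.

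Let $q_*=\max(q_0,q_c)$. If $\rho<\varrho(q_*)$, then $\Psi(q_*)>0$. A minimizer $q\le q_*$ has $\gamma>0$ by (12), and a minimizer $q>q_*$ has $\gamma>0$ by item 1.

If $\rho>\varrho(q_*)$, then $\Psi(q_*)<0$. A minimizer $q\ge q_*$ has $\gamma<0$ by (12), and a minimizer $q<q_*$ has $\gamma<0$ by (∗). ∎

### A.5 Proof of Proposition 4

The Bayesian marginal law of $y$ is $\mathcal N(0,\phi^{-1}(I+ZZ^T/\kappa))$. After maximizing over $\phi$, we see that $\hat\lambda$ minimizes
$$\mathcal L_d(\lambda)=\log\frac{\kappa y^TGy}{n}+\frac1n\log\det(I+ZZ^T/\kappa).$$

*The limiting criterion.* For fixed $\lambda>0$, Lemma 4 shows that the first term tends to $\log(b\,\mathcal S^2/\psi_2)$. The derivative of the second term in $\log\lambda$ is $\kappa\operatorname{tr}G/n-1$, which tends to $-h/\psi_2$. Both terms are 1-Lipschitz in $\log\lambda$. So $\mathcal L_d-\mathcal L_d(1)$ converges in probability, locally uniformly on $(0,\infty)$, to a function $\mathcal L$.

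By (2), $d\log\lambda/dq=D/(abpq)$. Also $hD-\psi_2ae=b(ap^2+he)$. Hence
$$\frac{d\mathcal L}{dq}=\frac1{q+r}+\frac{e}{bpq}-\frac{hD}{\psi_2abpq}=\frac1{q+r}-\frac{\mathcal M(q)}{\psi_2q}=-\frac{\Psi(q)}{\psi_2(q+r)}. \tag{14}$$
Extend $\mathcal L$ continuously to $q\in[q_0,1]$, allowing the value $+\infty$. Its derivative is positive near $1$, so $1$ is not a minimizer.

*The two ends.* For $\lambda\ge\lambda_+$, monotonicity of the first term gives
$$\mathcal L_d(\lambda)\ge\mathcal L_d(\lambda_+)-\|Z\|_F^2/(n\kappa_+),$$
where $\kappa_+$ corresponds to $\lambda_+$. The subtracted term has mean $O(1/\lambda_+)$.

For small $\lambda$, write
$$\mathcal L_d=\log\frac{S^2_{RF}}{\Xi}+\Big[\log\frac{\operatorname{tr}G}{n}-\frac1n\log\det G\Big].$$
The bracket has $\kappa$-derivative $\operatorname{tr}G/n-\operatorname{tr}G^2/\operatorname{tr}G\le0$. By the uniform convergence of $S^2_{RF}$ and $\Xi$ proved in Section A.2,
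$$\inf_{\lambda_d\le\lambda\le\lambda_-}\mathcal L_d(\lambda)\ge\mathcal L_d(\lambda_-)-\log\frac{\mathcal S^2(\lambda_-)}{\mathcal S^2(0)}-o_P(1).$$
The losses in these two bounds vanish as $\lambda_+\to\infty$ and $\lambda_-\to0$. Together with local uniform convergence, this shows that the distance from $q(\hat\lambda)$ to the set of minimizers of $\mathcal L$ tends to zero in probability.

*Interior minimizers give agreement.* Suppose that $q_0$ is not a minimizer. Then $\hat\lambda$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. By (12) and (14), $\operatorname{gap}(\hat\lambda)\to0$.

On such a compact set, (4) gives $\kappa U\preceq C\tilde G^{-1}$. Hence
$$\|\lambda\partial_\lambda\hat f\|_{L^2}^2=\kappa^2\hat{\mathbf a}^T\tilde GU\tilde G\hat{\mathbf a}\le C\|\hat{\mathbf a}\|^2\le C\|y\|^2/\kappa=O_P(1).$$
So $R_{RF}^{1/2}$ is Lipschitz there with a tight constant, and the convergence in Proposition 2 is uniform. With Proposition 1, this proves agreement.

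*The three items.* If $\psi_1\le\psi_2$, then $\mathcal M(q)\asymp1/(q-q_0)$ near $q_0$. Thus $\mathcal L(q_0)=\infty$, which proves item 1.

If $\psi_1>\psi_2$, then
$$\mathcal L(q)-\mathcal L(q_0)=\log\frac{q+r}{q_0+r}-\int_{q_0}^q\frac{\mathcal M(u)}{\psi_2u}\,du.$$
For each $q>q_0$, this is strictly decreasing in $r$ and negative for large $r$. Let $1/\rho_{eb}$ be the infimum of those $r\ge0$ for which it is negative at some $q$. For $\rho<\rho_{eb}$, $q_0$ is not a minimizer, so agreement holds. For $\rho>\rho_{eb}$, it is the only minimizer. Then $\hat\lambda\to0$, and Proposition 1(c) gives $S^2_{RF}(\hat\lambda)\to\mathcal S^2(0)$. This is item 2.

Under (M), $\Psi$ is strictly decreasing. By (14), $q_0$ is then a minimizer exactly when $\Psi(q_0)\le0$, so $\rho_{eb}=\varrho(q_0)$. For $\rho>\rho_{eb}$, $\Psi$ is negative on all of $[q_0,1)$, and (12) gives item 3. ∎
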